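\documentclass[11pt]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\haus}{\mathcal{H}^1}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dive}{div}

\title[Continua that minimize maxitive set functions]{A characterization of the continua that minimize maxitive set functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine which planar continua minimize, among those of the same length, some maxitive set function of their complement. In the framework in which Zucco proved Ahlfors regularity, a continuum inside the domain is a minimizer \emph{if and only if} its length in every small convex set is at most the perimeter of that set.

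We deduce that the length of a minimizer in any small ball of radius $r$ is at most $(1+5\pi/3)r$ and that its mean density across scales is at most $6$. Both constants are optimal. Points with six branches are centers of exact regular stars, and small loops are convex and pairwise disjoint. On the other hand, every dendrite with at most five branches at each point is homeomorphic to a minimizer.
\end{abstract}

\maketitle

\section{Introduction}

Let $\Omega\subset\R^2$ be a bounded Lipschitz domain and let $\mathcal A(\Omega)$ be the family of its open subsets. One calls $F\colon\mathcal A(\Omega)\to[0,+\infty]$ \emph{maxitive} when
\[
F(A_1\cup A_2)=\max\{F(A_1),F(A_2)\}\qquad\text{whenever }A_1\cap A_2=\emptyset .
\]
Two model cases are the maximum of the torsion function and the reciprocal of the first Dirichlet eigenvalue. For either of them, the best reinforcement of a membrane by a connected rib of length $L>0$ solves
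\begin{equation}\label{prob}
\min\{F(\Omega\setminus\Sigma):\ \Sigma\subset\overline\Omega\text{ is a continuum},\ \haus(\Sigma)=L\},
\end{equation}
where a continuum is a nonempty compact connected set. Zucco \cite{Z} studied \eqref{prob} for an abstract set function that is
\begin{itemize}
\item[(i)] lower semicontinuous for the Hausdorff convergence of open sets,
\item[(ii)] strictly monotone on enlargements,
\item[(iii)] locally maxitive
\end{itemize}
(see Section~\ref{sec.func} for the definitions). He obtained the Ahlfors estimate
\begin{equation}\label{zucco}
r\le\haus(\Sigma\cap B_r(x))\le2\pi r
\end{equation}
for minimizers $\Sigma$, points $x\in\Sigma$ and small radii $r$, and proposed it as a first step towards their local geometry.

It is natural to ask how much these assumptions can give. We therefore reverse the problem: \emph{which continua solve \eqref{prob} for some such $F$?} The answer is a single geometric inequality. We write $P(K)$ for the perimeter of a compact convex set $K$, that of a segment being twice its length.

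\begin{definition}[Perimeter condition]
A continuum $\Sigma$ satisfies the \emph{perimeter condition} if there is a scale $0<\rho<\diam\Sigma$ such that
\begin{equation}\label{P}
\haus(\Sigma\cap K)\le P(K)
\end{equation}
for every compact convex set $K$ with $\diam K\le\rho$.
\end{definition}

By Crofton's formula, \eqref{P} says that a random line through $K$ meets $\Sigma\cap K$ at most twice on average.

Functions of higher eigenvalues are not maxitive. To include them we also use condition (iii$'$), which is (iii) with small convex sets in place of small balls. It holds in all the applications of \cite{Z}.

\begin{theorem}[Characterization]\label{teo.char}
Let $\Sigma\subset\Omega$ be a continuum of length $L\in(0,\infty)$. The following are equivalent:
\begin{itemize}
\item[(a)] $\Sigma$ solves \eqref{prob} for some maxitive $F$ satisfying {\rm(i), (ii), (iii)};
\item[(b)] $\Sigma$ solves \eqref{prob} for some $F$ satisfying {\rm(i), (ii), (iii$'$)};
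\item[(c)] $\Sigma$ satisfies the perimeter condition.
\end{itemize}
If $\Omega$ is convex, the set function in {\rm(b)} can be chosen to be defined on all bounded open sets, invariant under isometries and homogeneous of degree one under dilations.
\end{theorem}

Thus even the symmetries of the classical functionals force no further regularity. The necessity of (c) comes from the comparison used for balls in \cite{MPS,Z}, and the content of the theorem is the converse.

Inverse problems have been studied for specific functionals. Tilli \cite{T} showed that simple $C^{1,1}$ curves minimize an average distance functional. Basok, Cherkashin and Teplitskaya \cite{BCT} realized such curves, certain Steiner trees and a curve with infinitely many corners as maximal distance minimizers. These results give sufficient conditions only. Theorem~\ref{teo.char} turns every interior regularity question in the abstract class into a question about \eqref{P}, and so allows sharp answers.

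\begin{theorem}[Density estimates]\label{teo.dens}
Let $\Sigma$ satisfy the perimeter condition at scale $\rho$. Then
\begin{equation}\label{ball}
\haus\big(\Sigma\cap\overline{B_r(x)}\big)\le\Big(1+\frac{5\pi}3\Big)r
\qquad\text{for all }x\in\R^2,\ 0<r\le\rho/3 .
\end{equation}
Moreover, for $x\in\Sigma$ and $0<r<R\le\rho/2$,
\begin{equation}\label{mean}
\int_r^R\frac{\haus(\Sigma\cap B_t(x))}{t}\,\frac{dt}t\le6\log\frac Rr+2 .
\end{equation}
\end{theorem}

Since $1+5\pi/3<2\pi$, the constant in \eqref{zucco} is not the best one. The same constant $2\pi$ appears for planar Steiner trees in \cite{CPT}, where finding the best one is noted to be a nontrivial problem.

\begin{theorem}[Branch points and loops]\label{teo.struct}
Let $\Sigma$ satisfy the perimeter condition at scale $\rho$.
\begin{itemize}
\item[(1)] A point $x$ is the common endpoint of at most six otherwise disjoint arcs in $\Sigma$. If there are six, then in a neighborhood of $x$ the set $\Sigma$ coincides with a \emph{regular star}, that is, six segments meeting at $x$ at angles $\pi/3$.
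\item[(2)] Each Jordan curve in $\Sigma$ of diameter at most $\rho/2$ bounds a convex component of $\R^2\setminus\Sigma$, and two distinct such curves are disjoint. An arc of $\Sigma$ can leave such a curve only at a corner with interior angle at most $2\pi/3$.
\end{itemize}
\end{theorem}

Recall that a \emph{dendrite} $Y$ is a locally connected metric continuum, not a point, which contains no Jordan curve. The \emph{order} of $y\in Y$ is the number of components of $Y\setminus\{y\}$.

\begin{theorem}[Sharpness]\label{teo.sharp}
The following continua satisfy \eqref{P} for all compact convex $K$, so that their similar copies in $\Omega$ are minimizers:
\begin{itemize}
\item[(1)] regular stars, and graphs of $\sqrt3$-Lipschitz functions on $[0,1]$;
\item[(2)] a continuum with infinitely many loops for which equality holds in \eqref{ball} along a sequence of balls with radii tending to zero;
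\item[(3)] a homeomorphic copy of any dendrite whose points have order at most five.
\end{itemize}
\end{theorem}

Hence the constants $1+5\pi/3$ and $6$ are optimal. A minimizer may be nowhere $C^1$, or have a dense set of branch points. By Theorem~\ref{teo.struct}, five cannot be replaced by six in (3). The extremal balls in (2) are not centered on $\Sigma$. For centered balls we do not determine the best constant at a single scale; it lies between $6$ and $1+5\pi/3\approx6.236$.

Specific functionals can of course have better minimizers. Those of the planar maximal distance problem \cite{GT} and of the penalized compliance problem \cite{CLLS} are finite unions of curves with at most triple junctions. Theorem~\ref{teo.sharp} shows that nothing of this kind follows from maxitivity. What does follow applies to the elliptic problems of \cite{Z}.

\begin{corollary}[Torsion and spectral optimization]\label{cor}
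Let $\Omega$ be convex. Let $F$ be the maximum of the torsion function, a Poincar\'e--Sobolev constant $C_{p,q}$ with $1<p\le q<p^*$, or a spectral functional $f(\lambda_1,\dots,\lambda_k)$, as in \cite[Section~5]{Z}. Then every solution of \eqref{prob} satisfies the perimeter condition, and Theorems~\ref{teo.dens} and~\ref{teo.struct} apply up to $\partial\Omega$.
\end{corollary}

Section~\ref{sec.geo} contains the geometric tools and Section~\ref{sec.func} the construction of the set functions. We prove Theorem~\ref{teo.char} in Section~\ref{sec.inv}, Theorems~\ref{teo.dens} and~\ref{teo.struct} in Section~\ref{sec.reg}, and the remaining statements in Section~\ref{sec.ex}.

\section{Continua, lines and convex hulls}\label{sec.geo}

We identify $\R^2$ with $\mathbb C$, write $|E|$ for area, and put $E_t:=\{\dist(\cdot,E)\le t\}$. A continuum of finite length is rectifiable and arcwise connected \cite[Section~4.4]{AT}. If it is not a point, its nonempty relatively open subsets have positive length.

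On the lines $\ell=\{y:y\cdot e^{i\phi}=p\}$, with $p\in\R$ and $0\le\phi<\pi$, we use the measure $d\ell=dp\,d\phi$. Let $E$ be a Borel subset of a continuum of finite length, and let $K$ be a compact convex set with support function $h_K$. The formulas of Crofton \cite[3.2.26]{Fe} and Cauchy read
\begin{equation}\label{crofton}
\haus(E)=\frac12\int\#(\ell\cap E)\,d\ell,\qquad
P(K)=\int_{\{\ell\cap K\ne\emptyset\}}d\ell=\int_{S^1}h_K(u)\,du .
\end{equation}
In particular $P$ is monotone and $P(K)\ge2\diam K$. A line meets a continuum exactly when it meets its convex hull. We also need the tube inequality for a continuum $E$ (see \cite[Lemma~2.1]{BCT}):
\begin{equation}\label{tube}
|E_t|\le2t\,\haus(E)+\pi t^2 .
\end{equation}

The first lemma differentiates the perimeter of a growing convex hull. This device is familiar from the study of steepest descent curves by Manselli and Pucci \cite{MP}.

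\begin{lemma}[Growth of convex hulls]\label{lem.grow}
Let $\gamma_1,\dots,\gamma_k$ be arcs parametrized by arclength and starting in a compact convex set $K$. Let $K(s)$ be the convex hull of $K\cup\bigcup_j\gamma_j([0,s])$ and $h_s$ its support function. Put
\[
N_j(s):=\{u\in S^1:\gamma_j(s)\cdot u=h_s(u)\},\qquad\theta_j(s):=\haus(N_j(s)).
\]
For a.e.\ $(s,u)$, the derivative $\partial_sh_s(u)$ equals $\gamma_j'(s)\cdot u$ if $u\in N_j(s)$, and vanishes if $u\notin\bigcup_jN_j(s)$. The function $P(K(s))$ is Lipschitz and, for a.e.\ $s$, we have $\theta_j(s)\le\pi$ and
\begin{equation}\label{grow}
\frac{d}{ds}P(K(s))\le\sum_j\gamma_j'(s)\cdot\int_{N_j(s)}u\,du\le\sum_j2\sin\frac{\theta_j(s)}2 .
\end{equation}
\end{lemma}

\begin{proof}
For fixed $u$, the function $s\mapsto h_s(u)$ is nondecreasing and $1$-Lipschitz. It is locally constant where it exceeds all the $\gamma_j(s)\cdot u$. Two Lipschitz functions have the same derivative a.e.\ on the set where they agree, and this gives the formula for $\partial_sh_s$. The first inequality in \eqref{grow} follows from \eqref{crofton} and Fubini's theorem. For $s>0$ the set $K(s)$ is not a point, so $N_j(s)$ is either null or an arc of length at most $\pi$. The integral of $u$ over an arc of length $\theta$ has norm $2\sin(\theta/2)$.
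\end{proof}

\begin{lemma}\label{lem.iso}
Let $U$ be bounded, open and connected. In each direction there are only countably many lines $\ell$ such that $\ell\cap\overline U$ has an isolated point.
\end{lemma}

\begin{proof}
Let $\ell$ be horizontal and let $y$ be isolated in $\ell\cap\overline U$, so that $y\notin U$. Choose an open coordinate rectangle $\Pi\ni y$ with rational vertices, whose closed vertical sides miss $\overline U$, and such that $\ell\cap\Pi\cap U=\emptyset$. Either $U\subset\Pi$, or each component of $U\cap\Pi$ accumulates on the top or on the bottom of $\Pi$. The projection of $U\cap\Pi$ on the vertical axis therefore consists of at most two open intervals. The height of $\ell$ is an endpoint of one of them, and there are countably many choices of $\Pi$.
\end{proof}

We come to the key estimate. Under the perimeter condition, no length can be saved by hiding parts of $\Sigma$ inside small cells. The difficulty is that adjacent cells share their walls, and may form clusters too large for \eqref{P} to apply. Such clusters are handled by a slicing argument, which is a planar version of the small-volume isoperimetric inequality of Schmidt \cite[Theorem~1.5]{S}.

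\begin{proposition}[Enclosing a continuum]\label{prop.enc}
Let $\Sigma$ have length $L$ and satisfy the perimeter condition. There is $\delta_0>0$ with the following property. Let $0<\delta\le\delta_0$, and let $\Gamma$ be a continuum of finite length such that every component of $\R^2\setminus\Gamma$ meeting $\Sigma$ has diameter at most $\delta$. Then
\[
\haus(\Gamma\cap\Sigma_\delta)\ge L .
\]
If moreover $\haus(\Gamma)=L$, then $\Gamma\subset\conv\Sigma$.
\end{proposition}

\begin{proof}
1. \emph{Choice of $\delta_0$.} Call a line $\ell$ \emph{$\delta$-bad} if two distinct points of $\ell\cap\Sigma$ are joined by a segment in $\Sigma_\delta$. Almost every line meets $\Sigma$ in a finite set, and is then not $\delta$-bad for small $\delta$. By dominated convergence there is $\delta_0>0$ such that
\begin{equation}\label{bad}
\frac12\int_{\{\ell\text{ is }\delta_0\text{-bad}\}}\#(\ell\cap\Sigma)\,d\ell\le\rho .
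\end{equation}
Given $\Gamma$, define the Borel measure
\[
\nu(E):=\frac12\int_{\{\ell\cap\Sigma\ne\emptyset\}}\#(\ell\cap\Gamma\cap E)\,d\ell .
\]
Then $\nu(E)\le\haus(\Gamma\cap E)$, with equality if $E\subset\Sigma$.

2. \emph{One cluster.} Let $U_1,U_2,\dots$ be the components of $\R^2\setminus\Gamma$ that meet $\Sigma$. Let $E$ be one of the finitely many components of $W_n:=\bigcup_{j\le n}\overline{U_j}$. It is a continuum with $E\subset\Sigma_\delta$ and $\partial E\subset\Gamma$. We claim that
\begin{equation}\label{cluster}
\haus(\Sigma\cap E)\le\nu(E).
\end{equation}
Fix a direction. For a.e.\ line $\ell$ in this direction, $\ell\cap\Gamma$ is finite and, by Lemma~\ref{lem.iso}, $\ell\cap E$ has no isolated point. Then $\ell\cap E$ consists of $k(\ell)$ disjoint nondegenerate segments, where
\[
2k(\ell)\le\#(\ell\cap\Gamma\cap E).
\]
Put $K:=\conv(\Sigma\cap E)$. A line meeting $K$ meets both of the continua $\Sigma$ and $E$, so $P(K)\le\nu(E)$. If $\diam K\le\rho$, then \eqref{cluster} follows from \eqref{P}.

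If $\diam K>\rho$, then $\nu(E)\ge2\rho$. On a line that is not $\delta_0$-bad, each of the $k(\ell)$ segments contains at most one point of $\Sigma$. Together with \eqref{bad}, this gives
\[
\haus(\Sigma\cap E)\le\tfrac12\nu(E)+\rho\le\nu(E).
\]

3. \emph{Conclusion.} Summing \eqref{cluster} over the components of $W_n$, we obtain
\[
\haus\big(\Sigma\cap(\Gamma\cup W_n)\big)\le\nu(W_n)+\nu\big((\Sigma\cap\Gamma)\setminus W_n\big)\le\nu(\Sigma_\delta).
\]
The sets on the left increase to $\Sigma$, whence $L\le\nu(\Sigma_\delta)\le\haus(\Gamma\cap\Sigma_\delta)$.

If $\haus(\Gamma)=L$, then $\nu(\R^2)=\haus(\Gamma)$, so a.e.\ line meeting $\Gamma$ meets $\Sigma$. In a.e.\ direction the projection of $\Gamma$, a nondegenerate interval, is thus contained in the projection of $\Sigma$. Hence $\Gamma\subset\conv\Sigma$.
\end{proof}

\section{Set functions}\label{sec.func}

We first make the assumptions precise. Condition (i) means that $F(A)\le\liminf F(A_n)$ whenever $\overline\Omega\setminus A_n\to\overline\Omega\setminus A$ in the Hausdorff distance. Let us say that a sequence of open sets $A_n$ \emph{absorbs} $A$ if each compact subset of $A$ lies in $A_n$ for large $n$. Hausdorff convergence implies absorption.

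\begin{definition}[Strict monotonicity]
An \emph{enlargement} of a continuum $\Gamma\subset\overline\Omega$ is a continuum $\Gamma'$ with $\Gamma\subset\Gamma'\subset\overline\Omega$ that meets every component of $\Omega\setminus\Gamma$. Condition (ii) means that $F$ is nondecreasing under inclusion and that, whenever $0<\haus(\Gamma)<\infty$ and $\varepsilon>0$, some enlargement satisfies
\[
\haus(\Gamma')\le\haus(\Gamma)+\varepsilon,\qquad F(\Omega\setminus\Gamma')<F(\Omega\setminus\Gamma).
\]
\end{definition}

\begin{remark}
A control on the length of $\Gamma'$ is not written in \cite[Definition~3.3]{Z}, but it is used in the proof of \eqref{zucco} and cannot be omitted. For instance, in $\Omega=(0,10)\times(0,1)$ every continuum of length $1$ minimizes the inradius of its complement.
\end{remark}

\begin{definition}[Local maxitivity]
Condition (iii$'$) means that for each nonempty $A\in\mathcal A(\Omega)$ one has
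\begin{equation}\label{locmax}
F\big((A\setminus K)\cup(\Omega\cap\inte K)\big)=F(A\setminus K)
\end{equation}
for all compact convex $K$ of sufficiently small diameter, depending on $A$. Condition (iii) asks this only for closed balls centered in $\Omega$.
\end{definition}

\begin{lemma}\label{lem.balls}
A monotone maxitive set function satisfying {\rm(iii)} satisfies {\rm(iii$'$)}.
\end{lemma}

\begin{proof}
We may assume that $K$ meets $\Omega$, and enclose it in a small open ball $B$ centered in $\Omega$. Then
\[
F(\Omega\cap\inte K)\le F\big((A\setminus\overline B)\cup(\Omega\cap B)\big)=F(A\setminus\overline B)\le F(A\setminus K),
\]
and maxitivity gives \eqref{locmax}.
\end{proof}

\subsection{A maxitive set function attached to a continuum}
For a bounded open set $A\subset\R^2$ let
\[
G(A):=\max\Big\{\int_U\dist(x,\partial U)\,dx:\ U\text{ a component of }A\Big\},\qquad G(\emptyset):=0 .
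\]
The maximum exists because the integrals have a finite sum. Clearly $G$ is monotone and maxitive. Exhausting a component by relatively compact domains shows that $G(A)\le\liminf G(A_n)$ if $A_n$ absorbs $A$. The integral is strictly increasing in $U$, so
\begin{equation}\label{Gstrict}
G(A')<G(A)\quad\text{if $A'\subset A\ne\emptyset$ and $A'$ contains no component of $A$.}
\end{equation}

Fix a continuum $\Sigma\subset\Omega$ and a supporting line of $\Sigma$ at a point $z\in\Sigma$. On the other side of this line take an open disc $D$, tangent to it at $z$, with $\overline D\subset\Omega$. Choose a continuum $Q\subset\Omega\setminus\conv\Sigma$, not a point, that meets $D$. If $\Omega$ is convex we also require
\begin{equation}\label{Q}
\overline D\subset\conv Q .
\end{equation}
For this it suffices to take a convex curve in $\Omega$ surrounding $\Sigma\cup\overline D$, joined to the center of $D$ by a segment pointing away from $z$.

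Let $M\ge1$ and $0<\delta<\min\{\diam D,\diam Q\}$. With a bounded open set $A$ we associate three open subsets:
\begin{itemize}
\item $A^\delta$, the union of the components of diameter greater than $\delta$;
\item $A^*$, the union of the components of $A^\delta$ that meet $\Sigma$;
\item $A^Q$, the component containing $Q$, which is empty if $Q\not\subset A$.
\end{itemize}
Each of them increases with $A$. A point belongs to one of them exactly when it lies on a continuum in $A$ with the corresponding property. Hence the three operations preserve absorption. We define
\begin{equation}\label{F}
\Phi(A):=\max\Big\{\frac{G(A)}{G(\Omega)},\ \frac{G(A^Q\cap D)}{G(D)},\ H(A)\Big\},
\end{equation}
where $H(A):=M+G(A^*)$ if $A^*\ne\emptyset$, and $H(A):=0$ otherwise. The last term penalizes the competitors to which Proposition~\ref{prop.enc} does not apply. The second, which never exceeds $1$, prevents the others from doing better than $\Sigma$.

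\begin{lemma}\label{lem.F}
The set function $\Phi$ has the following properties.
\begin{itemize}
\item[(1)] It is monotone and maxitive, and $\Phi(A)\le\liminf\Phi(A_n)$ if $A_n$ absorbs $A$.
\item[(2)] If $B$ is open and disjoint from $A$, $\diam B\le\delta$, and $A$ contains a translate of $B$, then $\Phi(A\cup B)=\Phi(A)$.
\item[(3)] Its restriction to $\mathcal A(\Omega')$ satisfies {\rm(ii)} for $\Omega'=\Omega$ and, if $\Omega$ is convex, for every similar copy $\Omega'$ of $\Omega$.
\end{itemize}
In particular $\Phi$ satisfies {\rm(i), (ii), (iii$'$)} on $\mathcal A(\Omega)$.
\end{lemma}

\begin{proof}
Each of the three terms in \eqref{F} has property (1). In (2), adding $B$ changes none of $G(A)$, $A^Q$ and $A^*$. This implies (iii$'$), because for each nonempty $A$ there is $\sigma>0$ such that
\begin{equation}\label{sigma}
A\setminus K\text{ contains a ball of radius }\sigma\text{ whenever }\diam K<\sigma .
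\end{equation}

To prove (3), let $A=\Omega'\setminus\Gamma$. Every component $U$ of $A$ contains an open segment with an endpoint on $\Gamma$. Indeed, if $\Gamma$ meets $\Omega'$, then $\partial U$ meets $\Gamma\cap\Omega'$, and we join a nearby point of $U$ to its nearest point on $\Gamma$. If $\Gamma\subset\partial\Omega'$, we use that $\Omega'$ is Lipschitz. Add to $\Gamma$ one such segment for each component. If $\overline D\subset\Omega'$ and $\Gamma$ meets $\overline D$, do the same for each component of $D\setminus\Gamma$. Shortening the segments so that their total length is at most $\varepsilon$, we get an enlargement $\Gamma'$. Put $A':=\Omega'\setminus\Gamma'$.

By \eqref{Gstrict}, the first and the third term of $\Phi(A')$ are less than $\Phi(A)$. So is the second if $A^*\ne\emptyset$, since then $\Phi(A)>1$, and also if $A^Q=\emptyset$. It remains to consider the case $A^*=\emptyset$ and $Q\subset A$. Here $\overline D\subset\Omega'$, by \eqref{Q} if $\Omega'\ne\Omega$. Moreover $\Gamma$ meets $\overline D$: otherwise $\overline D\subset A^*$, since $z\in\overline D$ and $\diam D>\delta$. Thus $\Gamma'$ meets every component of the nonempty set $A^Q\cap D$, and \eqref{Gstrict} applies once more.
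\end{proof}

\subsection{An invariant set function}
Let $\Omega$ be convex and $\tau>0$. We denote by $\|T\|$ the ratio of a similarity $T$ of the plane, and call $T$ \emph{feasible} for $A$ if $(TA)^\delta\subset\Omega$. All similarities of small enough ratio are feasible. Put
\begin{equation}\label{Psi}
\Psi(A):=\inf\Big\{\frac{1+\tau\Phi(TA)}{\|T\|}:\ T\text{ feasible for }A\Big\}.
\end{equation}
Then $\Psi$ is monotone, $\Psi(\emptyset)=0$, and $\Psi(SA)=\|S\|\Psi(A)$ for every similarity $S$.

\begin{lemma}\label{lem.Psi}
The set function $\Psi$ satisfies {\rm(i), (ii), (iii$'$)} on $\mathcal A(\Omega)$.
\end{lemma}

\begin{proof}
If $A$ contains a ball of radius $\sigma$, every feasible $T$ satisfies
\begin{equation}\label{ratio}
2\sigma\|T\|\le\diam\Omega .
\end{equation}

(i) Let $A_n\subset\Omega$ absorb $A\neq\emptyset$, and let $T_n$ attain $\Psi(A_n)$ up to $1/n$. The ratios $\|T_n\|$ are bounded above by \eqref{ratio}, and bounded away from zero because $\Psi(A_n)\le\Psi(\Omega)$. If $(T_nA_n)^\delta=\emptyset$, composing $T_n$ with a translation affects neither feasibility nor the quotient in \eqref{Psi}. We may therefore assume that $T_nA_n$ always meets $\Omega$. Then every subsequence of $T_n$ has a further subsequence converging to a similarity $T$, along which $T_nA_n$ absorbs $TA$. It follows that $T$ is feasible for $A$, and Lemma~\ref{lem.F}(1) gives (i). The case $A_n=A$ shows that the infimum in \eqref{Psi} is attained.

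(ii) Take an optimal $T$ for $\Omega\setminus\Gamma$ and apply Lemma~\ref{lem.F}(3) to $T\Gamma$ in $T\Omega$. After the enlargement $T$ is still feasible, and the quotient is strictly smaller.

(iii$'$) By \eqref{sigma} and \eqref{ratio}, if $\diam K$ is small, then $\diam TK\le\delta$ for every $T$ feasible for $A\setminus K$. Such a $T$ is also feasible for $(A\setminus K)\cup(\Omega\cap\inte K)$, with the same quotient by Lemma~\ref{lem.F}(2). This gives one inequality in \eqref{locmax}, and monotonicity gives the other.
\end{proof}

\section{The inverse problem}\label{sec.inv}

We begin with the necessary condition, in which the minimizer may touch $\partial\Omega$.

\begin{proposition}[Convex comparison]\label{prop.nec}
Let $F$ satisfy {\rm(ii)} and {\rm(iii$'$)}, and let $\Sigma$ solve \eqref{prob}. Then \eqref{P} holds for all compact convex $K\subset\overline\Omega$ of sufficiently small diameter. If $\Sigma\subset\Omega$, or if $\Omega$ is convex, $\Sigma$ satisfies the perimeter condition.
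\end{proposition}

\begin{proof}
We may assume that $K$ has interior points and meets $\Sigma$. Then $\Gamma:=(\Sigma\setminus K)\cup\partial K$ is a continuum in $\overline\Omega$ of length $L-\haus(\Sigma\cap K)+P(K)$. With $A:=\Omega\setminus\Sigma$ we have $\Omega\setminus\Gamma=(A\setminus K)\cup(\Omega\cap\inte K)$, so $F(\Omega\setminus\Gamma)\le F(A)$ when $K$ is small.

If \eqref{P} failed, $\Gamma$ would be shorter than $L$. By (ii) it would have an enlargement, still shorter than $L$, with a value below $F(A)$. Extending this to a continuum of length exactly $L$, as in \cite[Lemma~2.5]{Z}, contradicts the minimality of $\Sigma$.

For the last assertion, take $\rho<\dist(\Sigma,\partial\Omega)$ in the first case, and replace $K$ by $K\cap\overline\Omega$ in the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{teo.char}]
Lemma~\ref{lem.balls} and Proposition~\ref{prop.nec} give (a)$\Rightarrow$(b)$\Rightarrow$(c). Assume (c), put $d:=\dist(\Sigma,\partial\Omega)$, and in the construction of Section~\ref{sec.func} take $\delta\le\min\{\delta_0,d/4\}$.

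We shall use the following observation twice. Suppose that a bounded open set $\Omega'$ contains $\Sigma_{d/4}$ and that $(\Omega'\setminus\Gamma)^*=\emptyset$. Then the components of $\Omega'\setminus\Gamma$ meeting $\Sigma$ have closure in $\Omega'$, so they are components of $\R^2\setminus\Gamma$. Hence Proposition~\ref{prop.enc} applies to $\Gamma$.

1. \emph{Proof of {\rm(a)}.} Take $F=\Phi$, which has the required properties by Lemma~\ref{lem.F}. The set $Q\cup D$ is connected and misses $\conv\Sigma$, so $\Phi(\Omega\setminus\Sigma)=1$. Let $\Gamma$ be a competitor and $A:=\Omega\setminus\Gamma$. If $A^*\ne\emptyset$, then $\Phi(A)\ge M\ge1$. If $A^*=\emptyset$, Proposition~\ref{prop.enc} gives $\Gamma\subset\conv\Sigma$. Then $D\subset A^Q$, and again $\Phi(A)\ge1$. Thus $\Sigma$ is a minimizer.

2. \emph{Parameters in the convex case.} There is $\tau\in(0,1)$ such that every similarity $T$ with
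\begin{equation}\label{near1}
\|T\|\ge\frac1{1+\tau},\qquad|T\Omega\setminus\Omega|\le\tau\|T\|
\end{equation}
satisfies
\begin{equation}\label{near2}
\|T\|<\min\Big\{2,1+\frac d{2L}\Big\},\qquad Q\cup\Sigma_{d/4}\subset T\Omega .
\end{equation}
Indeed, let $T_n$ satisfy \eqref{near1} with $\tau_n\to0$. From $(\|T_n\|^2-1)|\Omega|\le\tau_n\|T_n\|$ we get $\|T_n\|\to1$. Since $T_n\Omega$ eventually meets $\Omega$, a subsequence converges to an isometry $T$ with $|T\Omega\setminus\Omega|=0$. By convexity $T\Omega=\Omega$. Along this subsequence $T_n\Omega$ absorbs $\Omega$, so \eqref{near2} eventually holds.

Fix such a $\tau$, let $M:=3/\tau$, and require also $\delta\,(L+\haus(\partial\Omega))\le\tau$.

3. \emph{Minimality for $\Psi$.} The identity is feasible for $\Omega\setminus\Sigma$, so $\Psi(\Omega\setminus\Sigma)\le1+\tau$. Let $\Gamma$ be a competitor, let $T$ be feasible for $\Omega\setminus\Gamma$, and put $A:=T\Omega\setminus T\Gamma$. In view of Lemma~\ref{lem.Psi}, it remains to show that
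\begin{equation}\label{goal}
1+\tau\Phi(A)\ge(1+\tau)\|T\| .
\end{equation}
We may assume $\|T\|\ge1/(1+\tau)$. A horizontal line meets $A\setminus A^\delta$ in disjoint open intervals of length at most $\delta$, whose left endpoints lie in $T(\Gamma\cup\partial\Omega)$. By feasibility and Fubini's theorem,
\[
|T\Omega\setminus\Omega|\le|A\setminus A^\delta|\le\delta\,\|T\|\,(L+\haus(\partial\Omega))\le\tau\|T\| .
\]
So \eqref{near2} holds. If $A^*\ne\emptyset$, the left side of \eqref{goal} is at least $4$, and we are done. If $A^*=\emptyset$, Proposition~\ref{prop.enc} gives
\[
\|T\|L\ge\haus(T\Gamma\cap\Sigma_\delta)\ge L .
\]

Suppose that $\|T\|>1$, and pick $y\in T\Omega\setminus\Omega$. This point lies on $T\Gamma$ or in a component of $A$ of diameter at most $\delta$, so $\dist(y,T\Gamma)\le\delta$. The continuum $T\Gamma$ thus joins $\Sigma_\delta$ to a point at distance at least $d-\delta$ from $\Sigma$. Hence $\|T\|L\ge L+d-2\delta\ge L+d/2$, against \eqref{near2}.

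Therefore $\|T\|=1$, and Proposition~\ref{prop.enc} gives $T\Gamma\subset\conv\Sigma$. By \eqref{Q} and \eqref{near2} we have $Q\cup D\subset A$. So $\Phi(A)\ge1$, which proves \eqref{goal}.
\end{proof}

\section{The geometry of minimizers}\label{sec.reg}

The gain over $2\pi$ in \eqref{ball} has a simple source. The continuum must leave the ball, and at first the outgoing arc adds more length than perimeter.

\begin{proof}[Proof of Theorem~\ref{teo.dens}]
1. \emph{Proof of \eqref{ball}.} Normalize $x=0$ and $r=1$, and assume that $\Sigma$ meets $K:=\overline{B_1(0)}$. As $\diam\Sigma>3$, there is an arc $\gamma\subset\Sigma$ of length $s_0:=2/\sqrt3-1$ that meets $K$ only at $\gamma(0)$. In Lemma~\ref{lem.grow}, every $u\in N_1(s)$ satisfies $\gamma(s)\cdot u\ge1$, while $|\gamma(s)|\le1+s$. Thus $\cos(\theta_1(s)/2)\ge1/(1+s)$, and
\[
P(K(s_0))\le2\pi+2\int_1^{2/\sqrt3}\sqrt{1-t^{-2}}\,dt=\frac{5\pi}3+\frac2{\sqrt3}.
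\]
Since $\diam K(s_0)\le3\le\rho$, we have $\haus(\Sigma\cap K)+s_0\le P(K(s_0))$. This gives \eqref{ball}.

2. \emph{Proof of \eqref{mean}.} Let $x=0$. Denote by $m(t)$ and $h_t$ the length and the support function of $\Sigma\cap\overline{B_t(0)}$. For $t\le\rho/2$, \eqref{P} gives
\begin{equation}\label{mh}
m(t)\le\int_{S^1}h_t(u)\,du\le2\pi t .
\end{equation}
The left side of \eqref{mean} equals $I:=\int_r^Rm(t)t^{-2}dt$. Integrating by parts,
\[
\Lambda:=\int_{\Sigma\cap\{r<|y|\le R\}}\frac{d\haus(y)}{|y|}=I+\frac{m(R)}R-\frac{m(r)}r\le I+2\pi .
\]
For $0<\theta\le\pi/6$, let $Z(\theta)$ be the set of points $a+i\phi$ with $\log r<a<\log R$, $0<\phi<2\pi$ and $h_{e^a}(e^{i\phi})>e^a\cos\theta$. We claim that
\begin{equation}\label{Z}
|Z(\theta)|\le2\theta(\Lambda+4\pi).
\end{equation}
If $\zeta\in Z(\theta)$, there is $y\in\Sigma$ such that $w:=ye^{-\zeta}$ satisfies $|w|\le1$ and $\operatorname{Re}w>\cos\theta$. Write $w=e^{-b+i\psi}$ with $|\psi|<\theta$. Then
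\[
0\le b<\log\frac{\cos\psi}{\cos\theta}=\int_{|\psi|}^\theta\tan t\,dt\le\theta-|\psi| .
\]
So $\zeta$ is within distance $\theta$ of $\exp^{-1}(\Sigma)$.

For $n\in\mathbb N$ let $\Pi:=[\log r,\log R]\times[0,2\pi n]$ and $E:=\partial\Pi\cup(\Pi\cap\exp^{-1}(\Sigma))$. Lifting arcs of $\Sigma$ that lead to the origin shows that $E$ is a continuum. Its length is at most $n(\Lambda+4\pi)+2\log(R/r)$, and $E_\theta$ contains $n$ disjoint translates of $Z(\theta)$. Apply \eqref{tube}, divide by $n$ and let $n\to\infty$ to obtain \eqref{Z}.

Put $\beta:=\int_0^{\pi/6}2\theta\sin\theta\,d\theta=1-\sqrt3\pi/6$. By \eqref{mh}, the layer cake formula and \eqref{Z},
\[
I\le2\pi\cos\frac\pi6\,\log\frac Rr+\int_0^{\pi/6}|Z(\theta)|\sin\theta\,d\theta
\le\sqrt3\pi\log\frac Rr+\beta(I+6\pi).
\]
Since $\sqrt3\pi=6(1-\beta)$ and $6\pi\beta/(1-\beta)<2$, this proves \eqref{mean}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{teo.struct}]
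(1) If $k$ such arcs start at $x=0$, then $ks\le\haus(\Sigma\cap\overline{B_s(0)})\le2\pi s$ for small $s$, so $k\le6$. Let $k=6$ and apply Lemma~\ref{lem.grow} with $K=\{0\}$. For small $s$,
\begin{equation}\label{six}
6s\le\haus(\Sigma\cap K(s))\le P(K(s)).
\end{equation}
For $s>0$ the points $\gamma_j(s)$ are distinct, so the sets $N_j(s)$ overlap in finitely many points and $\sum_j\theta_j(s)\le2\pi$. By \eqref{grow} and the concavity of the sine,
\[
\frac d{ds}P(K(s))\le12\sin\frac\pi6=6 .
\]
Hence equality holds in \eqref{six} and, for a.e.\ small $s$, in all these estimates. For such $s$, the sets $N_j(s)$ are arcs of length $\pi/3$ that cover $S^1$, and $\gamma_j'(s)$ is the midpoint of $N_j(s)$.

It follows that $\partial_sh_s$ is invariant under the rotation by $\pi/3$. Integrating in $s$, so is $K(s)$. For a.e.\ small $s$, the set $K(s)$ is also the hexagon with vertices $\gamma_j(s)$. It is thus a regular hexagon with center $0$ and perimeter $6s$. Hence $|\gamma_j(s)|=s$, and the arcs $\gamma_j([0,s])$ form a regular star. By the equality in \eqref{six}, the interior of $K(s)$ contains no other point of $\Sigma$.

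(2) Let $J$ be such a curve and $K:=\conv J$. It is classical that $\haus(J)\ge P(K)$, with equality only if $J=\partial K$. So \eqref{P} forces $J=\partial K$ and $\Sigma\cap\inte K=\emptyset$.

Suppose that two distinct such curves meet, and let $E$ be their union. Almost every line meeting $\conv E$ meets $E$ at least twice. The two curves bound disjoint open sets, and the lines through both of these meet $E$ at least three times. Such lines have positive measure. By \eqref{crofton} we get $\haus(E)>P(\conv E)$, against \eqref{P}.

Finally, let an arc $\gamma\subset\Sigma$ meet $J$ only at $\gamma(0)$. Let $\theta$ be the length of the arc of outer normals to $K$ at this point. In Lemma~\ref{lem.grow}, any limit of vectors in $N_1(s)$ as $s\to0$ is such a normal, so $\limsup_{s\to0}\theta_1(s)\le\theta$. On the other hand $P(K)+s\le P(K(s))$ for small $s$, by \eqref{P}. Thus $1\le2\sin(\theta/2)$, that is, $\theta\ge\pi/3$.
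\end{proof}

\begin{remark}
These proofs use only convex sets close to the point or curve under consideration. By Proposition~\ref{prop.nec}, the conclusions hold locally in $\Omega$ also for minimizers that touch the boundary of a nonconvex domain.
\end{remark}

\section{Some examples and applications}\label{sec.ex}

For a closed set $E$, let $\kappa(E)$ be the supremum of $\haus(E\cap K)/P(K)$ over compact convex sets with more than one point. It is monotone in $E$ and invariant under similarities. We estimate it by the usual divergence criterion for isoperimetric conditions; compare \cite[Theorem~1.4]{S}.

\begin{lemma}[Calibration]\label{lem.cal}
If a bounded vector field $V$ satisfies $\dive V\ge\haus|_E$ in the sense of distributions, then $\kappa(E)\le\|V\|_\infty$.
\end{lemma}

\begin{proof}
Testing with $(1-\dist(\cdot,K)/t)^+$ gives
\[
\haus(E\cap K)\le\|V\|_\infty\frac{|K_t\setminus K|}t=\|V\|_\infty(P(K)+\pi t),
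\]
and we let $t\to0$.
\end{proof}

Below, $\phi$ is the polar angle and $e_r,e_\phi$ is the polar frame.

\subsection{Stars and graphs}

\begin{proof}[Proof of Theorem~\ref{teo.sharp}(1)]
Let $V_0:=e^{i(2j+1)\pi/6}$ in the sector $j\pi/3<\phi<(j+1)\pi/3$. Across each of the six rays $\phi=j\pi/3$ the normal component of $V_0$ jumps by $1$, so Lemma~\ref{lem.cal} applies to their union.

If $E$ is the graph of a $\sqrt3$-Lipschitz function and $K$ has horizontal width $a$, then $\haus(E\cap K)\le2a\le P(K)$.
\end{proof}

\subsection{Hooks and loops}
The extremal configuration for \eqref{ball} is the \emph{hook}
\[
S_1:=\{e^{i\phi}:0\le\phi\le1+5\pi/3\}\cup[1,\infty).
\]
We also use the \emph{lasso} $S_2:=\partial C\cup[2/\sqrt3,\infty)$, where $C$ is the convex hull of the closed unit disc and the point $2/\sqrt3$.

\begin{lemma}\label{lem.hook}
We have $\kappa(S_1)\le1$ and $\kappa(S_2)\le1$.
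\end{lemma}

\begin{proof}
Let $V_1:=e_r$ for $\pi/6\le|\phi|\le\pi$, and $V_1:=e^{\pm i\pi/6}$ for $0<\pm\phi<\pi/6$. Then $\dive V_1\ge\haus|_{[0,\infty)}$, and $V_1$ is the outer unit normal on $\partial C$. The field equal to $V_1$ outside $C$ and to $0$ inside calibrates $S_2$.

For the hook, put $g:=V_1\cdot e_r-\mathbf 1_{S_1}$ on the unit circle. It vanishes for $|\phi|\ge\pi/6$, while for $|\phi|<\pi/6$
\[
g(\phi)=\cos(\pi/6-|\phi|)-1+\mathbf 1_{(1-\pi/3,\,0)}(\phi).
\]
Hence $\int g\,d\phi=0$ and $|g|\le\cos(1-\pi/6)<3/\pi$. Let $v$ be the primitive of $g$ on the circle that vanishes for $|\phi|\ge\pi/6$.

An arc of length $\alpha\le\pi/3$ has chord at least $3\alpha/\pi$. So $v$ is $1$-Lipschitz for the Euclidean distance on the arc $|\phi|\le\pi/6$. It is then $1$-Lipschitz on the whole circle, because the point of the complementary arc nearest to a point of this arc is an endpoint. Extend $v$ to a $1$-Lipschitz function on the disc.

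The field $(\partial_2v,-\partial_1v)$ is divergence free in the disc and has normal trace $g$. Extend it by $V_1$ outside the disc. Its normal component then jumps by $\mathbf 1_{S_1}$ across the circle, so it calibrates $S_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{teo.sharp}(2)]
Cut the half-lines of $S_1$ and $S_2$ at the point $100$. Each resulting set has length at most $106$, and consists of a straight stem and a head of length at most $7$. For $n\ge1$ take a copy of the first set if $n$ is odd and of the second if $n$ is even, scaled by $r_n:=2^{-n}/1000$. Stand it upright, with the free end of its stem at $(2^{-n},0)$. Let $\Sigma$ be the union of these teeth and the base $[0,1]\times\{0\}$. This continuum contains infinitely many loops, and the heads of the hooks give equality in \eqref{ball}.

Let $K$ have horizontal width $a$ and vertical width $b$. Then $P(K)\ge2\sqrt{a^2+b^2}$, by Minkowski's integral inequality along $\partial K$. There are three cases.

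If $K$ meets at least two teeth and $n$ is the least index involved, then $a\ge2^{-n-1}-2r_n=498r_n$. The teeth of index at least $n$ have total length at most $212r_n$. So $\haus(\Sigma\cap K)\le2a\le P(K)$.

If $K$ meets at most one tooth and misses the base, Lemma~\ref{lem.hook} applies.

If $K$ meets the base and at most one tooth, say the $n$-th, it can reach the head only when $b\ge98r_n$. So $\haus(\Sigma\cap K)\le a+\frac{11}{10}b\le P(K)$.
\end{proof}

\subsection{Dendrites}
A star with six rays is rigid, but removing one ray leaves room for perturbations.

\begin{lemma}[Grafting]\label{lem.graft}
Let $\kappa(E)<1$, and suppose that $E\cap\overline{B_{2\sigma}(p)}$ is a diameter of this ball. Let $E'$ be obtained by attaching at $p$ at most three segments of length $\varepsilon$, whose angles with the diameter are multiples of $\pi/3$. Then $\kappa(E')<1$ for all sufficiently small $\varepsilon$.
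\end{lemma}

\begin{proof}
Let $S$ be the union of the five rays $\phi=j\pi/3$, $1\le j\le5$. The field $W:=-e^{-\phi}(e_r+e_\phi)$, with $0<\phi<2\pi$, satisfies
\[
\dive W=-(1-e^{-2\pi})\,\haus|_{[0,\infty)} .
\]
Hence $\dive(V_0+W/4)\ge\haus|_S$. The angle between $V_0$ and $e_r$ is at most $\pi/6$, so
\[
|V_0+W/4|^2\le1-\frac{\sqrt3-1}4e^{-\phi}+\frac18e^{-2\phi}\le1-\frac{e^{-2\pi}}{20}.
\]
By Lemma~\ref{lem.cal}, $\kappa(S)<1$.

Let $\varepsilon\le\sigma$. A convex set meeting the new segments either lies in $\overline{B_{2\sigma}(p)}$, where $E'$ is contained in a copy of $S$, or has perimeter at least $2\sigma$. Therefore
\[
\kappa(E')\le\max\Big\{\kappa(S),\ \kappa(E)+\frac{3\varepsilon}{2\sigma}\Big\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{teo.sharp}(3)]
We use the standard approximation of a dendrite $Y$ by finite trees \cite[Chapter~X]{N}. Fix a sequence of endpoints of $Y$ that is dense among all endpoints, and let $Y_1$ be the arc joining two of them. Given the tree $Y_n$, let $\pi_n\colon Y\to Y_n$ be the continuous retraction sending $y$ to the first point of $Y_n$ on an arc from $y$ to $Y_n$.

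Let $e$ be the first endpoint in the sequence that is not in $Y_n$. If there is none, then $Y=Y_n$ and the construction stops. Otherwise put $p_n:=\pi_n(e)$. Form $Y_{n+1}$ by joining $p_n$ to one endpoint of $Y$ in each component of $Y\setminus\{p_n\}$ that misses $Y_n$, one of these endpoints being $e$. By induction, every point whose order in $Y_n$ is not two has the same order in $Y$. So $p_n$ has order two in $Y_n$, and at most three arcs are added. The union of the trees is dense in $Y$, and local connectedness gives
\[
d_n:=\max_{y\in Y}\dist(y,\pi_n(y))\to0 .
\]

Let $f_1$ map $Y_1$ homeomorphically onto a segment. By Lemma~\ref{lem.graft} we can extend it successively to embeddings $f_n\colon Y_n\to\R^2$ with $\kappa(f_n(Y_n))<1$. At the $n$-th step the new arcs are mapped to segments of a length $\varepsilon_n$ as small as we wish. The image stays straight near every point of order two, so the lemma applies at each step. If the construction stops, we are done.

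Otherwise, the maps $g_n:=f_n\circ\pi_n$ satisfy $\|g_{n+1}-g_n\|_\infty\le\varepsilon_n$. By compactness there is $c_n\in(0,1)$, independent of $\varepsilon_n,\varepsilon_{n+1},\dots$, such that
\[
|g_n(y)-g_n(y')|\ge c_n\quad\text{whenever }\dist(y,y')\ge2d_n+1/n .
\]
Choose the lengths so that $\sum_{m\ge n}\varepsilon_m<c_n/2$ for all $n$. Then $g_n$ converges uniformly to an injective map. Its image $\Sigma$ is homeomorphic to $Y$ and is the closure of $\bigcup_nf_n(Y_n)$.

By Go\l\k{a}b's semicontinuity theorem \cite[Theorem~4.4.17]{AT},
\[
\haus(\Sigma)\le\lim_n\haus(f_n(Y_n))\le P(\conv\Sigma)<\infty .
\]
So the increasing sets $f_n(Y_n)$ cover $\haus$-almost all of $\Sigma$, and $\kappa(\Sigma)\le1$.
\end{proof}

\subsection{Torsion and spectral optimization}

\begin{proof}[Proof of Corollary~\ref{cor}]
We check the assumptions of Proposition~\ref{prop.nec}. It is shown in \cite[Section~5]{Z} that these functionals decrease strictly on the enlargements of \cite[Lemma~2.5]{Z}, whose length can be prescribed. This gives (ii). The maximum of the torsion function and $C_{p,q}$ are shown there to be maxitive and to satisfy (iii), so Lemma~\ref{lem.balls} gives (iii$'$).

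In the spectral case, $\lambda_k(A\setminus K)$ stays bounded as $\diam K\to0$ by \eqref{sigma}, whereas $\lambda_1(\Omega\cap\inte K)\to\infty$ uniformly. For small $K$, the two sets in \eqref{locmax} therefore have the same first $k$ eigenvalues.
\end{proof}

\end{document}
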